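# Group Delays Decide the Dwell Time of Graph-Independent Internal Model Control for Single-Output Multiagent Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*** — The distributed internal model controllers of Sarsilmaz and Yucelen regulate every fixed leader-rooted network if each local loop has $H_\infty$ norm at most one. This paper studies how slowly the graph must switch for them to keep working. We fix $N$ heterogeneous single-output agents whose local loops reach unit gain only at the exosystem frequencies. We allow all graphs whose normalized adjacency matrix has spectral radius at most $1-\varepsilon$, and let $\varepsilon\to0$. First, if each loop has the same group delay at all exosystem frequencies, a dwell time $O(\log^{3N+5}(1/\varepsilon))$ suffices, although the network can have time constants of order $1/\varepsilon$. Second, if $N\ge4$ and even one loop has unequal group delays, a positive power of $1/\varepsilon$ is necessary. For identical loops this power tends to one as $N$ grows, which is optimal. Finally, if the exosystem contains a sinusoid, the exponent of the logarithm must grow linearly with $N$.

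***Keywords*** — Heterogeneous multiagent systems; cooperative output regulation; internal model; dwell time; branching programs

## 1. Introduction

In cooperative output regulation, a network of agents tracks a reference that only some of them observe. The distributed internal model approach [1]–[3] does this without exchanging controller states. Sarsilmaz and Yucelen [1] prove stability over a fixed graph under the agent-wise condition $\|g_i\|_\infty\rho(\mathcal{FA})<1$, where $g_i$ is the stable local loop of agent $i$ and $\mathcal{FA}$ is the normalized adjacency matrix. Their Remark 5 observes that $\|g_i\|_\infty\le1$ covers all leader-rooted graphs at once. This raises the question of whether the graph may also change during operation.

Earlier work on switching graphs follows two main routes:

- The first lets neighbors exchange observer states and tolerates very weak connectivity [4]–[6]. It needs information that the controllers of [1] do not have.
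- The second requires a dwell time between switches [7]. Sufficient dwell times for consensus appear in [8]. The closest work to ours is [9], which gives sufficient conditions for the distributed internal model approach over switching graphs.

The classical dwell time argument waits until the current graph has contracted the state. When $\rho(\mathcal{FA})=1-\varepsilon$, this can take a time of order $1/\varepsilon$.

### 1.1 Contributions

We show that the need for such a wait is decided by the group delays $-g_i'(\mathrm j\lambda)$ at the exosystem frequencies $\lambda$. Call an agent *matched* if its group delay is the same at all these frequencies. Different agents may have different delays.

Fix $N$ single-output agents and controllers with $|g_i|<1$ on the imaginary axis away from the exosystem frequencies. Let $\tau^*(\varepsilon)$ be the infimal dwell time that guarantees uniform exponential stability over all graphs with $\rho(\mathcal{FA})\le1-\varepsilon$. For small $\varepsilon$ we prove the following.

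- If all agents are matched, then $\tau^*\le C\log^{3N+5}(1/\varepsilon)$ (Theorem 1). Under the standard assumptions, an agent with state feedback can become matched without additional controller states (Theorem 2).
- If $N\ge4$ and some agent is unmatched, then $\varepsilon^{-\beta}\le\tau^*\le C/\varepsilon$ for some $\beta>0$. For identical loops, one can take $\beta=1-O(1/N)$ (Theorems 1 and 3, Corollary 1).
- If $N\ge6$ and the exosystem contains a sinusoid, then $\tau^*\ge c\log^{\lfloor N/2\rfloor/2-1}(1/\varepsilon)$ (Theorem 4).

We know of no earlier form of this dichotomy. The polylogarithmic upper bound applies a theorem of Chattopadhyay, Hatami, Reingold, and Tal [10] on branching programs. Theorem 4 adapts the AND–OR amplification used for the coin problem [11], [12] to complex biases. Theorem 2 is a low-gain construction in the manner of Davison [13].

### 1.2 Organization

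Section 2 collects notation and cited results, and Section 3 states the problem. Section 4 proves the bounds. Section 5 gives an example, and Section 6 concludes.

## 2. Mathematical Preliminaries

We write $\mathrm j=\sqrt{-1}$, and $\rho(\cdot)$ for the spectral radius. Block matrices carry the submultiplicative norm $\|M\|=\max_i\sum_k\|M_{ik}\|_2$. Stochastic matrices have unit row sums. A *generator* has nonnegative off-diagonal entries and zero row sums. The positive constants $c$ and $C$ may change from line to line. They may depend on $N$, the agents, and the controllers, but not on the graph or on $\varepsilon$.

Suppose that every product of consecutive factors among $M_1,\dots,M_m$ has norm at most $B\ge1$, and that $\|M_t'-M_t\|\le\eta$. Expanding the product gives
$$\|M'_m\cdots M'_1-M_m\cdots M_1\|\le B\big((1+B\eta)^m-1\big).\tag{1}$$

A *read-once branching program* of width $n$ and length $m$ has $n$ states and a fixed initial state. At step $t$ it applies one of two maps of the state set, depending on $t$ and selected by $x_t\in\{\pm1\}$. Its output $f(x)\in\{0,1\}$ indicates whether it ends in a designated state. Put $\hat f(I)=2^{-m}\sum_xf(x)\prod_{t\in I}x_t$.

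**Fact 1** ([10]). There is an absolute constant $C_0$ such that every such program with $m\ge2$ satisfies $\sum_{|I|=l}|\hat f(I)|\le(C_0\log m)^{nl}$ for all $l\ge1$.

**Fact 2.** Let $Q$ be an $n\times n$ generator, $n\ge2$. The nonzero eigenvalues $\mu$ of $-Q$ satisfy $|\arg\mu|\le\pi/2-\pi/n$ [14]. The entries of $\operatorname{adj}(sI-Q)$ are polynomials with nonnegative coefficients [15].

## 3. Problem Formulation

As in [1], agent $i\in\{1,\dots,N\}$ and its tracking error obey
$$\dot x_i=A_ix_i+B_iu_i+E_i\omega,\qquad e_i=C_ix_i+D_iu_i-R\omega .$$
We take $e_i$ to be scalar. The exogenous signal $\omega$ has nominal model $\dot\omega=A_0\omega$.

The leader is node $0$, and $e_0=0$. Agent $i$ gives the normalized weight $p_{ik}\ge0$ to node $k$, with $p_{ii}=0$ and $\sum_{k=0}^Np_{ik}=1$. It measures
$$e_{\mathrm vi}=e_i-\mu_i,\qquad \mu_i=\textstyle\sum_kp_{ik}e_k .$$
In the notation of [1], $\mathcal{FA}=[p_{ik}]_{i,k\ge1}$. Let $\mathbb G_\varepsilon$ be the set of graphs with $\rho(\mathcal{FA})\le1-\varepsilon$. Every leader-rooted graph belongs to some $\mathbb G_\varepsilon$ [1, Lemma 2].

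The dynamic state feedback law of [1] is
$$u_i=K_{1i}x_i+K_{2i}z_i,\qquad \dot z_i=G_{1i}z_i+G_{2i}e_{\mathrm vi}.\tag{2}$$
Its two output feedback laws replace $x_i$ by an observer state. For $\omega=0$, each of the three laws yields a local loop
$$\dot\xi_i=A_{\mathrm fi}\xi_i+B_{\mathrm fi}\mu_i,\qquad e_i=C_{\mathrm fi}\xi_i,\tag{3}$$
with transfer function $g_i(s)=C_{\mathrm fi}(sI-A_{\mathrm fi})^{-1}B_{\mathrm fi}$. Our dwell time bounds apply to all three.

**Assumption 1.** $A_0$ is diagonalizable, with set of eigenvalues $\mathrm j\Lambda$, $\Lambda\subset\mathbb R$. Each pair $(G_{1i},G_{2i})$ is controllable, and $\det(sI-G_{1i})=\prod_{\lambda\in\Lambda}(s-\mathrm j\lambda)$.

**Assumption 2.** Each $A_{\mathrm fi}$ is Hurwitz, and $|g_i(\mathrm j\nu)|<1$ for all real $\nu\notin\Lambda$.

The internal model forces $g_i(\mathrm j\lambda)=1$ on $\Lambda$. Assumption 2 is therefore the condition $\|g_i\|_\infty\le1$ of [1], with equality only where it is unavoidable.

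**Definition 1.** The *group delays* of agent $i$ are $\gamma_{i\lambda}=-g_i'(\mathrm j\lambda)$, $\lambda\in\Lambda$. The agent is *matched* if they are all equal.

**Definition 2.** A dwell time $\tau$ is *admissible* for $\varepsilon$ if the interconnection (3) is exponentially stable, uniformly over initial times and over all piecewise constant graph signals in $\mathbb G_\varepsilon$ whose switches are at least $\tau$ apart. The infimum of the admissible dwell times is $\tau^*(\varepsilon)$.

**Remark 1.** Admissibility gives the other requirements of [1, Definition 2]. The local regulator equations have a solution $\Xi_i$ that does not depend on the graph [16, Lemma 1.27]. The shifted state $\xi_i-\Xi_i\omega$ obeys (3) with the added input $\Xi_i(A_0\omega-\dot\omega)$. Hence the errors are ultimately bounded if $A_0\omega-\dot\omega$ is bounded, and they tend to zero if it tends to zero.

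## 4. Solvability of the Problem

We first compare the network with a Markov chain, keeping track of the *relative* error in each transition probability. We then prove the upper and lower bounds.

**Lemma 1.** Under Assumptions 1 and 2, $\gamma_{i\lambda}>0$. The eigenvalues of $A_{\mathrm fi}+B_{\mathrm fi}C_{\mathrm fi}$ in the closed right half-plane are the points $\mathrm j\lambda$, $\lambda\in\Lambda$. They are simple, with right and left eigenvectors
$$X_{i\lambda}=(\mathrm j\lambda I-A_{\mathrm fi})^{-1}B_{\mathrm fi},\qquad Y_{i\lambda}=\gamma_{i\lambda}^{-1}C_{\mathrm fi}(\mathrm j\lambda I-A_{\mathrm fi})^{-1},\qquad Y_{i\lambda}X_{i\lambda}=1 .$$

*Proof.* By the maximum principle, $|g_i|<1$ for $\operatorname{Re}s>0$, so $1-g_i$ has positive real part there. Its zero at $\mathrm j\lambda$ is therefore simple, with positive derivative. The rest follows from $\det(sI-A_{\mathrm fi}-B_{\mathrm fi}C_{\mathrm fi})=\det(sI-A_{\mathrm fi})(1-g_i(s))$ and substitution. ∎

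**Lemma 2.** There are $c,C,\phi>0$, depending only on $n$, with the following property. If $Q$ is an $n\times n$ generator and $Z$ is complex diagonal with $\|Z\|\le c$, then
$$\|(sI-(I+Z)Q)^{-1}\|\le C/|s|\quad\text{for }|\arg s|\le\tfrac\pi2+\phi,\qquad \|e^{t(I+Z)Q}\|\le C\quad\text{for }t\ge0 .$$

*Proof.* Let $\operatorname{Re}s\ge0$, and let $\mu$ range over the eigenvalues of $-Q$. The rows of $s\operatorname{adj}(sI-Q)$ sum to $\det(sI-Q)$. By Fact 2, its entries have modulus at most $\det(|s|I-Q)\le\prod(|s|+|\mu|)$. Fact 2 also gives $|s+\mu|\ge\sin(\pi/2n)(|s|+|\mu|)$. Hence $\|(sI-Q)^{-1}\|\le C/|s|$.

Since $sI-(I+Z)Q=(I+Z)(s(I+Z)^{-1}-Q)$, a Neumann series extends this bound to small $Z$ and $\phi$. For the exponential, invert the Laplace transform along the contour $\Gamma$ formed by the rays $\arg s=\pm(\pi/2+\phi)$, $|s|\ge1/t$, and the arc $|s|=1/t$ joining them on the right. ∎

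The next lemma is the key to the upper bound. A direct estimate would need $\alpha m$ to be small, whereas the lemma needs only $\alpha\log^nm$ to be small.

**Lemma 3.** Let $S_1,\dots,S_m$ be $n\times n$ stochastic matrices, $m\ge2$, and let $\Pi=\operatorname{diag}(I,0)$ be $d\times d$. Let $\Delta_t$ have complex $d\times d$ blocks with
$$\|\Delta_{t,ik}\|_2\le\alpha S_{t,ik},\qquad \textstyle\sum_k\Delta_{t,ik}\Pi=0 .$$
Put $M_t=S_t\otimes\Pi+\Delta_t$. If $\alpha\log^nm\le c$, then
$$\|M_m\cdots M_1-(S_m\cdots S_1)\otimes\Pi\|\le C\alpha\log^nm .$$
The same bound holds for shorter products. Here $c$ and $C$ depend only on $n$ and $d$.

*Proof.* *Step 1: scalar perturbations.* Let $H_t$ be real $n\times n$ matrices with zero row sums and $|H_t|\le S_t$ entrywise. Let $T_I$ be the product $S_m\cdots S_1$ with $S_t$ replaced by $H_t$ for $t\in I$.

The matrices $S_t\pm H_t$ are stochastic, so they are averages of deterministic transition matrices. Each entry of $\prod_t(S_t+x_tH_t)$ is therefore an average of branching programs of width $n$. Its Fourier coefficients are the corresponding entries of the $T_I$, so Fact 1 gives
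$$\textstyle\sum_{|I|=l}|(T_I)_{ik}|\le(C_0\log m)^{nl}.\tag{4}$$

*Step 2: runs of perturbations.* Expand $M_m\cdots M_1(I\otimes\Pi)$ according to the set $I$ of times at which $\Delta_t$ is chosen. Split each nonempty $I$ into maximal runs of consecutive times. A run $B=[a,b]$ has a factor containing $\Pi$ on its right, so it contributes $\Delta_b\cdots\Delta_a(I\otimes\Pi)$. This matrix has zero block row sums, and its blocks are bounded by the entries of $\alpha^{|B|}S_b\cdots S_a$. It can thus be written as
$$\alpha^{|B|}\textstyle\sum_{v=1}^{2d^2}H_{B,v}\otimes V_v .$$
Here the $V_v$ are the matrix units and their multiples by $\mathrm j$. Each $H_{B,v}$ is real, has zero row sums, and satisfies $|H_{B,v}|\le S_b\cdots S_a$.

The nonleading terms are now indexed by a set $I$ and a label $v$ for each run. Each term is $\alpha^{|I|}T\otimes V$, where $T$ is a real $n\times n$ product and $\|V\|_2\le1$.

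Partition $\{1,\dots,m\}$ into cells by cutting each gap independently with probability $1/2$. Give each cell an independent uniform label. Call a term *compatible* if each of its runs is a cell with the correct label. A term with $l$ runs is compatible with probability at least $2^{-|I|-l}(2d^2)^{-l}$.

For each labelled partition, apply (4) with the cells as time steps. Since $|I|\ge l$ and $2\alpha\le1$, averaging gives
$$\sum_{\text{terms}}\alpha^{|I|}|T_{ik}|\le\sum_{l\ge1}(8d^2\alpha)^l(C_0\log m)^{nl}\le C\alpha\log^nm .$$
This proves the bound for products of length at most $m$ multiplied on the right by $I\otimes\Pi$.

*Step 3: removing the projection.* Write
$$M_m\cdots M_1=\sum_{l=0}^{m-1}M_m\cdots M_{l+2}(S_{l+1}\otimes\Pi)\Delta_l\cdots\Delta_1+\Delta_m\cdots\Delta_1 .$$
Step 2 estimates the term $l=0$. Together with $\|\Delta_t\|\le\alpha$, it bounds the sum of the other terms by $C\alpha$. ∎

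**Lemma 4.** Let $Q$ be an $n\times n$ generator with $|Q_{ii}|\le\bar r$. Let $\ell\ge C$ and $1\le t\le e^\ell$. If $Z$ is complex diagonal and $\|Z\|\le c\ell^{-n-1}$, then
$$|[e^{t(I+Z)Q}]_{ik}|\le C\big([e^{tQ}]_{ik}+e^{-\ell}\big).$$
The constants depend only on $n$ and $\bar r$.

*Proof.* Let $m=\lceil e^{3\ell}\rceil$, $S=I+tQ/m$, and $\Delta=tZQ/m$. Then $S$ is stochastic, $\Delta$ has zero row sums, and $|\Delta|\le\|Z\|S$. By (1) and Lemma 2, $F(Z)=[(S+\Delta)^m]_{ik}$ is within $Ct^2/m\le Ce^{-\ell}$ of the entry in question.

Put $f=F(0)+e^{-\ell}$. If $f>1/4$, Lemma 2 gives the claim. Otherwise let $J=\lfloor1/(4f)\rfloor\ge1/(8f)$.

Add an absorbing state. Let $S'$ send $k$ to that state and every other original state to $i$. The $(i,i)$ entry of $((S+\Delta)^mS')^J$ is $(1-F(Z))^J$. This product has $n+1$ states and at most $e^{5\ell}$ factors. By Lemma 3 with $d=1$ and $\Pi=1$, the entry is within $1/4$ of $(1-F(0))^J\in[3/4,1]$.

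Thus $|(1-F(Z))^J-1|\le1/2$ on the whole polydisc. Taking the continuous $J$th root from $Z=0$ gives $|F(Z)|\le2^{1/J}-1\le1/J\le8f$. ∎

From now on, $n=N+1$. We represent the leader by a copy of loop 1 with $p_{00}=1$ and zero initial state. Then $P=[p_{ik}]_{i,k\ge0}$ is stochastic, and the network matrix is
$$A_P=\operatorname{diag}(A_{\mathrm fi})+\operatorname{diag}(B_{\mathrm fi})\,P\operatorname{diag}(C_{\mathrm fi}).$$
Define the generators $Q_\lambda=\operatorname{diag}(\gamma_{i\lambda}^{-1})(P-I)$. If all agents are matched, they equal a single generator $Q$.

**Lemma 5.** Let Assumptions 1 and 2 hold. For every stochastic $P$ and $t\ge1$,
$$[e^{A_Pt}]_{ik}=\sum_{\lambda\in\Lambda}e^{\mathrm j\lambda t}[e^{Q_\lambda t}]_{ik}X_{i\lambda}Y_{k\lambda}+\Delta_{ik},\qquad\|\Delta_{ik}\|_2\le C/t .\tag{5}$$
In particular, $\|e^{A_Pt}\|\le C$ for all $P$ and $t\ge0$. If all agents are matched, $\ell\ge C$, and $C\ell^{2n+3}\le t\le e^\ell$, then
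$$\|\Delta_{ik}\|_2\le C\ell^{2n+2}t^{-1}[e^{Qt}]_{ik}+Ce^{-\ell}.\tag{6}$$

*Proof.* We may assume that $t$ is large. Fix $\lambda$. With $g_i$ evaluated at $\mathrm j\lambda+\zeta$, define
$$r_i(\zeta)=\frac{\zeta g_i}{1-g_i},\qquad Q(\zeta)=\operatorname{diag}(r_i(\zeta))(P-I),$$
$$U_i(\zeta)=\frac{((\mathrm j\lambda+\zeta)I-A_{\mathrm fi})^{-1}B_{\mathrm fi}}{g_i},\qquad W_i(\zeta)=\frac{r_i(\zeta)\,C_{\mathrm fi}((\mathrm j\lambda+\zeta)I-A_{\mathrm fi})^{-1}}{g_i}.$$
These are analytic on a small disc $|\zeta|\le2\zeta_0$. Moreover, $U_i(0)=X_{i\lambda}$, $W_i(0)=Y_{i\lambda}$, and $Q(\zeta)=(I+Z(\zeta))Q_\lambda$ with $Z(\zeta)=O(\zeta)$ diagonal. Put
$$F(s,\zeta)=U_i(\zeta)[(sI-Q(\zeta))^{-1}]_{ik}W_k(\zeta).$$

For $G=\operatorname{diag}(g_i)$ we have $P(I-GP)^{-1}=G^{-1}(G^{-1}-P)^{-1}G^{-1}-G^{-1}$. By the Woodbury formula, the $(i,k)$ block of the resolvent of $A_P$ at $\mathrm j\lambda+s$ is therefore $F(s,s)$ plus an analytic term independent of $P$.

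On the closed right half-plane outside the discs of radius $\zeta_0$ around $\mathrm j\Lambda$, we have $\|GP\|<1$. By compactness, the resolvent is bounded outside these discs for $\operatorname{Re}s\ge-c$, uniformly in $P$. Decrease $\phi$ or $c$ so that $c=\zeta_0\sin\phi$. Move the inversion contour to $\operatorname{Re}s=-c$, using the detour $\Gamma_0=\Gamma\cap\{|s|\le\zeta_0\}$ inside each disc. Up to $O(e^{-ct})$, the block $[e^{A_Pt}]_{ik}$ is then the sum over $\lambda$ of $e^{\mathrm j\lambda t}$ times
$$\frac1{2\pi\mathrm j}\int_{\Gamma_0}e^{st}F(s,s)\,ds .\tag{7}$$

Expand $F(s,\zeta)=\sum_lF_l(s)\zeta^l$. Lemma 2 gives $\|F_l(s)\|_2\le C|s|^{-1}(2\zeta_0)^{-l}$ on $\Gamma$. Keeping only $l<L$ and extending the integral to $\Gamma$ costs at most
$$C\int_\Gamma|e^{st}|\,(|s|/\zeta_0)^L\frac{|ds|}{|s|}\le(CL/t)^L .$$
Hence (7) equals
$$\sum_{l<L}\frac1{l!}\,\partial_t^l\partial_\zeta^lf(t,0)+O\big((CL/t)^L\big),\qquad f(t,\zeta)=U_i(\zeta)[e^{tQ(\zeta)}]_{ik}W_k(\zeta).$$
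Taking $L=1$ proves (5).

For (6), take $L=\lceil\ell\rceil$ and $h=c\ell^{-n-1}$. Lemma 4 bounds $f(t',\zeta)$ by $B=C([e^{Qt}]_{ik}+e^{-\ell})$ for complex $t',\zeta$ with $|t'-t|\le ht$ and $|\zeta|\le h$. By Cauchy's estimates, term $l$ has norm at most $B\,l!\,(h^2t)^{-l}$. Since $h^2t\ge2L$, the terms with $l\ge1$ total at most $2B/(h^2t)$. The remainders are $O(e^{-\ell})$. ∎

### 4.1 Equal Group Delays

**Theorem 1.** Let Assumptions 1 and 2 hold. For all sufficiently small $\varepsilon$:

a) $\tau^*(\varepsilon)\le C/\varepsilon$.

b) If all agents are matched, then $\tau^*(\varepsilon)\le C\log^{3N+5}(1/\varepsilon)$.

*Proof.* Divide the intervals of constancy into pieces with lengths in $[\tau,2\tau]$. Incomplete pieces have bounded transition matrices by Lemma 5. It suffices to show that a fixed number of consecutive pieces contracts the follower states.

a) The entries of $(I-\mathcal{FA})^{-1}$ are expected numbers of visits of an absorbed random walk. Each is at most the diagonal entry in its column, and hence at most the spectral radius of this matrix, which is at most $1/\varepsilon$. The chain with generator $Q_\lambda$ therefore reaches the leader in expected time at most $C/\varepsilon$. By Markov's inequality and (5), the follower block of $e^{A_Pt}$ has norm at most $C/(\varepsilon t)$.

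b) We first estimate the unperturbed chain. Every nonempty set of followers has a member that gives total weight at least $\varepsilon$ to nodes outside the set. Otherwise a principal submatrix of $\mathcal{FA}$ would have all row sums above $1-\varepsilon$.

Solve $\dot y=Q(t)y$ from the indicator vector of the leader. With $\bar r=\max_i\gamma_{i\lambda}^{-1}$, the entries of $e^{\bar rt}y$ are nondecreasing. Suppose that they are at least $b$ on a proper set of nodes containing the leader. In one time unit, their sum over the complement grows by at least $c\varepsilon b$, so one more node reaches $c\varepsilon b/N$. After $N$ time units, all $y_i\ge c\varepsilon^N$. Thus, over $m=\lceil C\varepsilon^{-N}\rceil$ pieces, the follower block of the chain's transition matrix has norm at most $1/8$.

Set $\ell=n\log(1/\varepsilon)$ and $\tau=C_1\ell^{3n+2}$. At node $i$, use the coordinates $e^{-\mathrm j\lambda t}Y_{i\lambda}\xi_i$, followed by coordinates of the stable component from Lemma 1. Pad with zeros to a common dimension, and let $\Pi$ project onto the first $|\Lambda|$ coordinates. Because the agents are matched, (5) and (6) give each piece a transition matrix $S\otimes\Pi+\Delta$, with $S=e^{Qt}$ and
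$$\|\Delta_{ik}\|_2\le(C/C_1)\ell^{-n}S_{ik}+Ce^{-\ell}.$$
For every $P$, the functions $\xi_i=X_{i\lambda}e^{\mathrm j\lambda t}$, $0\le i\le N$, form a solution. Hence $\sum_k\Delta_{ik}\Pi=0$.

Split each $\Delta_{ik}$ into two parts according to this bound. In each row, move all the second parts to a column with $S_{ik}\ge1/n$. This changes the matrix by $O(e^{-\ell})$ and preserves its row sums. The modified matrices satisfy Lemma 3 with $\alpha=(C/C_1)\ell^{-n}+Ce^{-\ell}$.

For large $C_1$, every product of at most $m$ consecutive modified matrices is within $1/8$ of the unperturbed product. Since $me^{-\ell}\to0$, (1) shows that undoing the modifications costs $o(1)$. The follower block over $m$ pieces thus has norm at most $1/2$. Finally, $3n+2=3N+5$. ∎

Matching requires only the standard assumptions of [1].

**Theorem 2.** Let Assumption 1 hold. Suppose that $(A_i,B_i)$ is stabilizable and that $\begin{bmatrix}A_i-\mathrm j\lambda I&B_i\\C_i&D_i\end{bmatrix}$ has full row rank for all $\lambda\in\Lambda$. Then there are gains in (2), depending only on agent $i$ and its internal model, for which the agent is matched and satisfies Assumption 2.

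*Proof.* Choose $K_{1i}$ so that $A_i+B_iK_{1i}$ is Hurwitz. Let $T(s)$ be the resulting row transfer function from the remaining input to $e_i$. The rank condition gives $T(\mathrm j\lambda)\ne0$.

By controllability, the residues $v_\lambda$ of $(sI-G_{1i})^{-1}G_{2i}$ form a basis. For $b>0$, the equations
$$K_{2i}v_\lambda=-b\,T(\mathrm j\lambda)^*/\|T(\mathrm j\lambda)\|_2^2$$
define a real matrix. Then $g_i=L/(1+L)$, where
$$L(s)=-T(s)K_{2i}(sI-G_{1i})^{-1}G_{2i}=b\sum_{\lambda}\frac1{s-\mathrm j\lambda}+bH(s),$$
and $H$ is stable and independent of $b$.

Take $b\|H\|_\infty<1/2$. Then $\operatorname{Re}L>-1/2$, and hence $|g_i|<1$, on the closed right half-plane away from $\mathrm j\Lambda$. The characteristic polynomial
$$\det(sI-A_i-B_iK_{1i})\det(sI-G_{1i})(1+L(s))$$
has no zero there or on $\mathrm j\Lambda$. All group delays equal $1/b$. ∎

### 4.2 Unequal Group Delays

Both lower bounds use two devices.

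The first is averaging. Let $\mathcal H$ be the convex hull of all finite products of follower transition matrices, with graphs in $\mathbb G_\varepsilon$ and durations at least $\tau$. If $\tau$ is admissible, then $\mathcal H$ is bounded and closed under multiplication. Consequently,
$$\rho(M)\le1\quad\text{for all }M\in\mathcal H.\tag{8}$$
Fix a finitely supported random time $\Theta\in[0,\Theta_0]$ with $\mathbb Ee^{\mathrm j(\lambda-\nu)\Theta}=0$ for all distinct $\lambda,\nu\in\Lambda$. A sum of independent variables uniform on $\{0,\pi/|\lambda-\nu|\}$ will do.

The second device is a *pair* of agents $i,k$, called the head and the tail. The tail listens only to the head. Unused agents listen only to the leader, nobody listens to them, and we delete their states.

From the head's input to the tail's output, a pair has a Hurwitz realization $(A_{\mathrm p},B_{\mathrm p},C_{\mathrm p})$ of $g_ig_k$. Lemma 1 applies to it and gives eigenvectors $X_\lambda,Y_\lambda$ with
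$$C_{\mathrm p}X_\lambda=1,\qquad Y_\lambda B_{\mathrm p}=r_\lambda:=1/(\gamma_{i\lambda}+\gamma_{k\lambda}).$$
If the head gives weight $1-\delta$ to its tail, the pair's state matrix is $A(\delta)=A_{\mathrm p}+(1-\delta)B_{\mathrm p}C_{\mathrm p}$. Below, the connections between pairs are acyclic and every pair has $\delta\ge2\varepsilon$. Hence $\rho(\mathcal{FA})\le\sqrt{1-2\varepsilon}\le1-\varepsilon$.

Define
$$\kappa_\lambda(\delta,T)=e^{-\mathrm j\lambda T}Y_\lambda e^{A(\delta)T}X_\lambda .$$
This is the fraction of an initial deviation at frequency $\lambda$ that remains at that frequency after time $T$.

**Lemma 6.** Uniformly for small $\delta$,
$$\kappa_\lambda(\delta,T)=\sum_{\nu\in\Lambda}c_{\lambda\nu}e^{(s_\nu-\mathrm j\lambda)T}+O(e^{-cT}),$$
where $s_\nu=\mathrm j\nu-\delta r_\nu+O(\delta^2)$, $c_{\lambda\lambda}=1+O(\delta)$, and
$$c_{\lambda\nu}=-\frac{\delta^2r_\lambda r_\nu}{(\lambda-\nu)^2}+O(\delta^3)\qquad(\nu\ne\lambda).$$

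*Proof.* The simple eigenvalue $\mathrm j\nu$ of $A(0)$ moves analytically to $s_\nu$. Its normalized eigenvectors are $x=X_\nu+O(\delta)$ and $y=Y_\nu+O(\delta)$. The remaining modes decay uniformly, and $c_{\lambda\nu}=(Y_\lambda x)(yX_\lambda)$. For $\nu\ne\lambda$, the eigenvector equations give
$$Y_\lambda x=-\frac{\delta r_\lambda C_{\mathrm p}x}{s_\nu-\mathrm j\lambda},\qquad yX_\lambda=-\frac{\delta\,yB_{\mathrm p}}{s_\nu-\mathrm j\lambda}.$$
Multiplying these proves the claim. ∎

With unequal delays, the slowest mode eventually dominates and can make $\operatorname{Re}\kappa_\lambda$ negative. The pair then overshoots the signal it follows, and switching can accumulate the overshoot.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $N\ge4m$. Suppose that there are $m$ disjoint pairs with the same realization and with $\varrho=\min_\lambda r_\lambda/\max_\lambda r_\lambda<1$. If
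$$0<\beta<\frac{m(1-\varrho)}{m(1-\varrho)+2},$$
then $\tau^*(\varepsilon)\ge\varepsilon^{-\beta}$ for all sufficiently small $\varepsilon$. For each $\varepsilon$, three graphs suffice to show this.

*Proof.* Put $\tau=\varepsilon^{-\beta}$ and $\delta=1/\tau$. Choose $a>2/(r_{\max}-r_{\min})$ close enough to this bound that
$$\beta(2+ar_{\min})<m(1-\beta).\tag{9}$$
Choose $\lambda$ with $r_\lambda=r_{\max}$. By almost periodicity, there is $T=a\tau\log\tau+O(1)$ such that $\cos((\nu-\lambda)T)\ge1/2$ for all $\nu\in\Lambda$. Lemma 6 gives
$$\kappa_\lambda(\delta,T)=-\tau^{-2-ar_{\min}}\Big(\sum_{\nu:\,r_\nu=r_{\min}}\frac{r_\lambda r_\nu}{(\lambda-\nu)^2}e^{\mathrm j(\nu-\lambda)T}+o(1)\Big).$$
Hence
$$|1-\kappa_\lambda|\ge1+c\,\tau^{-2-ar_{\min}}.\tag{10}$$

Let bank I consist of the $m$ given pairs, and bank II of $m$ other pairs. A bank *holds* when each head gives weight $1-2\varepsilon$ to its own tail and $2\varepsilon$ to the preceding tail. The leader precedes the first pair. The output of the bank is its last tail.

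Suppose that a bank starts in a state from which, under their matrices $A(0)$, all its pairs would produce the same output $y(t)$. The deviations $\chi_k$ from those trajectories satisfy
$$\dot\chi_k=A_k(2\varepsilon)\chi_k+2\varepsilon B_{\mathrm pk}C_{\mathrm p,k-1}\chi_{k-1},\qquad\chi_k(0)=0,$$
where $C_{\mathrm p0}\chi_0$ stands for $-y$. By the uniform bound in Lemma 5, the output of the bank is
$$y(t)+O((\varepsilon t)^m).\tag{11}$$

Consider the following cycle.

1. For time $\tau+\Theta$, bank II holds and the heads of bank I listen only to the leader.
2. For time $T$, bank II holds. Each head of bank I gives weight $1-\delta$ to its tail and $\delta$ to the output of bank II.
3. For time $\tau+\Theta_0-\Theta$, bank I holds and the heads of bank II listen only to its output.

The total duration $T_0$ does not depend on $\Theta$. Let $M\in\mathcal H$ be the expected transition matrix, which is bounded by Lemma 5. Put $\eta=(\varepsilon T)^m\log\tau+e^{-c\tau}$.Let $\mathcal U$ be the space of states of bank II in which every pair has state $\sum_\nu w_\nu X_\nu$, with its own vectors $X_\nu$ and a common $w$. We make three observations.

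- Phase 1 erases the initial state of bank I up to $O(\eta)$.
- If bank I starts at zero, its pairs have a common state $\chi$ after phase 2. By (11), bank II then ends within $O(\eta)$ of the element of $\mathcal U$ whose coefficients are $Y_\nu\chi$, rotated through phase 3.
- Suppose also that bank II starts in $\mathcal U$. By (11), it supplies $\sum_\nu w_\nu e^{\mathrm j\nu t}$, with an error that changes $\chi$ by $O(\eta)$. Without that error, the deviation of a pair in bank I from $\sum_\nu w_\nu e^{\mathrm j\nu t}X_\nu$ evolves under $A(\delta)$ in phase 2.

In the last case, put $t_1=\tau+\Theta$. The final coefficient of bank II at frequency $\nu$ is
$$e^{\mathrm j\nu T_0}\Big(w_\nu-\sum_{\nu'}e^{\mathrm j(\nu'-\nu)t_1}e^{-\mathrm j\nu T}Y_\nu e^{A(\delta)T}X_{\nu'}w_{\nu'}\Big)+O(\eta).$$
Averaging over $\Theta$ removes the terms with $\nu'\ne\nu$.

Decompose the state space into a complement of $\mathcal U$ in bank II, the space $\mathcal U$, and bank I. We have shown that $M=M_0+O(\eta)$, where $M_0$ is bounded and block triangular, with diagonal blocks
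$$0,\qquad D=\operatorname{diag}\big(e^{\mathrm j\nu T_0}(1-\kappa_\nu)\big),\qquad0 .$$
For $|z|\ge1/2$, its resolvent has norm at most $C(1+1/\operatorname{dist}(z,\operatorname{spec}D))$. Following the eigenvalues along the segment from $M_0$ to $M$ gives $\rho(M)\ge|1-\kappa_\lambda|-C\eta$. By (9) and (10), this exceeds one. By (8), $\tau$ is not admissible. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $N\ge4$. Then $\tau^*(\varepsilon)$ is bounded by a power of $\log(1/\varepsilon)$ as $\varepsilon\to0$ if and only if every agent is matched. Otherwise $\varepsilon^{-\beta}\le\tau^*(\varepsilon)\le C/\varepsilon$ for some $\beta>0$.

*Proof.* Take three agents, one of them unmatched. If all three pairwise sums of their group delays were independent of $\lambda$, each agent would be matched. Some pair therefore has $\varrho<1$, and Theorem 3 applies with $m=1$. The upper bounds are Theorem 1. ∎

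**Remark 2.** For identical unmatched loops, take $m=\lfloor N/4\rfloor$. Then $\beta$ can be $1-O(1/N)$, so no exponent smaller than one works in Theorem 1a) for all $N$.

### 4.3 The Exponent of the Logarithm

Even with equal delays, $\kappa_\lambda$ can have a small imaginary part. Each additional pair can multiply its argument by a factor of order $\log(1/\varepsilon)$.

**Theorem 4.** Let Assumptions 1 and 2 hold. Suppose that $\Lambda\ne\{0\}$ and $K=\lfloor N/2\rfloor\ge3$. Then, for all sufficiently small $\varepsilon$,
$$\tau^*(\varepsilon)\ge c\log^{K/2-1}(1/\varepsilon).$$

*Proof.* Let $\ell=\log(1/\varepsilon)$ and $\tau=c_0\ell^{K/2-1}$, with $c_0$ small. Suppose that $\tau$ is admissible. Form $K$ pairs. A pair *holds* if its head gives weight $1-2\varepsilon$ to its tail and $2\varepsilon$ to the leader.

*Step 1: a small argument.* Use pair 1, with $\delta=1/\tau$ and $\lambda=\max\Lambda$. By Lemma 6, $\operatorname{Im}\kappa_\lambda(\delta,T)$ is a sum of $2|\Lambda|$ exponentials in $T$, up to $O(e^{-cT})$. Exactly one exponent tends to $-2\mathrm j\lambda$ as $\tau\to\infty$. At $T=\tau$, its term has modulus at least $c\tau^{-2}$.

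Remove each other exponent $s$ by the operator $f(T)\mapsto f(T+1/\lambda)-e^{s/\lambda}f(T)$. These operators have bounded coefficients, and they multiply the selected term by factors bounded away from zero. Hence some $T\in[\tau,\tau+C]$ satisfies
$$\kappa_\lambda(\delta,T)=e^{-r_\lambda}+o(1),\qquad|\operatorname{Im}\kappa_\lambda(\delta,T)|\ge c\tau^{-2}.\tag{12}$$

*Step 2: instructions.* For pair $a$ with state $\chi_a$, put $w_a=(Y_\nu\chi_a)_\nu$, and let $w_0=0$. An *instruction* is a linear map that discards the stable components and updates the $w_a$ separately at each frequency. Vectors not mentioned stay unchanged.

An instruction is *$\eta$-realizable* if, after some common rotation $w_{a\nu}\mapsto e^{\mathrm j\nu t}w_{a\nu}$, it is within $\eta$ of an element of $\mathcal H$. Rotations commute with instructions. The following are $C\sqrt\varepsilon$-realizable:
$$w_a\leftarrow w_b\quad(b\ne a),\qquad w_1\leftarrow w_a+\kappa(w_1-w_a)\quad(a>1).$$
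Here $\kappa=(\kappa_\nu(\delta,T))_\nu$ acts componentwise.

For the first, let head $a$ listen only to tail $b$, or to the leader if $b=0$, for time $\varepsilon^{-1/2}$. For the second, hold for time $\varepsilon^{-1/2}+\Theta$. Then let head 1 give weight $1-\delta$ to its tail and $\delta$ to tail $a$ for time $T$. Finally, hold for time $\varepsilon^{-1/2}+\Theta_0-\Theta$, and average over $\Theta$. All other pairs hold throughout.

If the weights $2\varepsilon$ are replaced by zero, these procedures give the instructions up to $O(e^{-c/\sqrt\varepsilon})$, by the calculation in Theorem 3. Restoring those weights costs $O(\sqrt\varepsilon)$, by variation of constants and Lemma 5.

*Step 3: recursion.* For $k\le K-1$, say that $\kappa\in\mathbb C^\Lambda$ has *level $k$ and error $\eta$* if
$$I_{ab}:\qquad w_a\leftarrow w_a+\kappa(w_b-w_a),\qquad w_1,\dots,w_k\leftarrow0$$
is $\eta$-realizable for all $a>k$ and $b\in\{0,k+1,\dots,K\}\setminus\{a\}$. We take $\sqrt\varepsilon\le\eta\le1$. Three facts follow.

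(i) The vector from Step 2 has level 1 and error $C\sqrt\varepsilon$. Indeed, copy $b$ to 1, apply the second instruction, copy 1 to $a$, and clear pair 1.

(ii) A vector of any level with error $\eta$ satisfies $|1-\kappa_\nu|\le1+C\eta$ for all $\nu$. This follows from (8) and Gershgorin's theorem, since $I_{K0}$ and the rotations are diagonal in a fixed basis.

(iii) If $\kappa$ has level $k\le K-2$ and $J\eta\le1$, then $(1-\kappa)^J$ has level $k+1$ and error $CJ\eta$. Indeed, copy $b$ to $k+1$, apply $I_{k+1,a}$ a total of $J$ times, copy $k+1$ to $a$, and clear pair $k+1$. By (ii), the first $J$ powers of $I_{k+1,a}$ are bounded, so (1) gives the error.

*Step 4: amplification.* We follow only the component $\lambda$. At level $k$, write $1-\kappa_\lambda=e^{-u_k}$ with the principal logarithm, and put $\theta_k=\arg u_k$. By (12), $u_1$ tends to a positive number and $|\theta_1|\ge c\tau^{-2}$. Let $M=\ell/(8K)$.

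While $|\theta_k|\le1/M$, apply (iii) with $J=\lceil M/|u_k|\rceil$. The new value $e^{-Ju_k}$ has modulus $e^{-M+O(1)}$ and argument $-(1+o(1))M\theta_k$. For small $z$, the number $-\log(1-z)$ has modulus $(1+O(|z|))|z|$ and argument $(1+O(|z|))\arg z$. Therefore
$$|u_{k+1}|=e^{-M+O(1)},\qquad M|\theta_k|/2\le|\theta_{k+1}|\le2 .$$
For small $c_0$ we have $c\tau^{-2}(M/2)^{K-3}>1/M$. We thus reach a level $k\le K-2$ with $1/M<|\theta_k|\le2$ and $\operatorname{Im}u_k=o(1)$.

Apply (iii) once more, with $J$ the integer nearest to $\pi/|\operatorname{Im}u_k|$. Then $J|u_k|\le4M$. The new $\kappa_\lambda$ has modulus at least $e^{-4M}$ and argument $\pi+o(1)$ modulo $2\pi$. Hence
$$|1-\kappa_\lambda|\ge1+\tfrac12e^{-4M}.$$

We have used at most $K-2$ values of $J$, each at most $e^{2M}$. The accumulated error is at most
$$C\sqrt\varepsilon\,e^{2M(K-2)}=C\varepsilon^{1/4}e^{-4M}.$$
This justifies every use of (iii) and contradicts (ii). ∎

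## 5. Illustrative Example

Consider identical agents $\dot x_i=-x_i+u_i$ with output $x_i$, tracking a constant plus a sinusoid of frequency one. In (2), take $K_{1i}=0$ and
$$G_{1i}=\begin{bmatrix}0&1&0\\0&0&1\\0&-1&0\end{bmatrix},\qquad G_{2i}=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad K_{2i}=-\begin{bmatrix}a&-2b&a+2b\end{bmatrix}.$$
Then $g_i=L/(1+L)$, with
$$L(s)=\frac as+\frac{2bs}{s^2+1}-\frac{a+2b}{s+1}.$$
As in Theorem 2, Assumption 2 holds when $a,b>0$ and $a+2b<1/2$. The group delays are $1/a$ at frequency $0$ and $1/b$ at frequencies $\pm1$.

For $a=b=0.1$, the agents are matched, so a polylogarithmic dwell time suffices for every fixed $N$. Now double the integral gain to $a=0.2$. We still have $\|g_i\|_\infty=1$, and every fixed leader-rooted network is regulated. However, $\varrho=1/2$. Theorem 3 gives $\tau^*(\varepsilon)\ge\varepsilon^{-\beta}$ as $\varepsilon\to0$ for every $\beta<1/5$ when $N=4$, and for every $\beta<25/26$ when $N=400$.

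## 6. Conclusion

The graph-independent condition of [1] does not distinguish between controllers that behave very differently under switching. For at least four single-output agents satisfying its strict form, the required dwell time is at most polylogarithmic in $1/\varepsilon$ exactly when each agent has equal group delays. Otherwise it is polynomial. For matched agents and an exosystem containing a sinusoid, the exponent of the logarithm lies between $N/4-O(1)$ and $3N+5$.

These results are asymptotic, with $N$ and the controllers fixed, and the constants have not been optimized. The exact logarithmic exponent, the case of several outputs, and the effect of retuning the controllers as $\varepsilon\to0$ remain open.
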